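# Order of degeneracy and minimal noise penalization in multivariate Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the likelihood of $n$ sources observed by $m\ge n$ sensors through an unknown linear mixture with Gaussian noise. The sources follow a mixture of $K\ge2$ Gaussians, and all covariance matrices are unrestricted. This likelihood is unbounded, and we determine how fast it diverges. For almost every sample of size $T>Km$, its supremum for a given determinant $|R|$ of the noise covariance has exact order $|R|^{-\kappa^*/2}$ as $|R|\to0$. The exponent $\kappa^*$ is an explicit function of $(m,n,K)$. It equals $m+K-2$ up to five classes, while with more classes it can be fractional and can depend on a divisibility condition. For the same samples we characterize all the singularity points. We then show that $\kappa^*$ is the least exponent $a$ for which the equivariant penalty $|R|^{a/2}$ removes the degeneracy. For i.i.d. data from the model with $K$ distinct components, the penalized estimator of the mixing measure eventually exists and is strongly consistent if and only if $a\ge\kappa^*$.

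## I. Introduction

We consider a process with three layers:

1. labels $z_t\in\{1..K\}$, $t=1..T$, with law $p(z_{1..T}\mid\pi)$;
2. sources $s_t\in\mathbb R^n$ which, given the labels, are independent with laws $\mathcal N(\mu_{z_t},R_{z_t})$;
3. observations $x_t=As_t+\epsilon_t\in\mathbb R^m$, where $\epsilon_t$ is an independent white Gaussian noise with covariance $R$.

Throughout, $1\le n\le m$ and $K\ge2$. The parameter $\pi$ ranges over a compact set on which $p(z_{1..T}\mid\pi)$ is continuous, and the values of $\pi$ that give positive probability to every labeling are dense. This covers i.i.d. labels and Markov chains. The case $n=m$ contains every Gaussian mixture on $\mathbb R^m$ with $K$ regular components.

### Maximum Likelihood

Let $\Gamma$ be the set of parameters $\gamma=(\pi,A,R,(\mu_z,R_z)_z)$ with $R$ and the $R_z$ positive semidefinite. Let $\Gamma^\circ$ be the subset on which $R$ is regular. The likelihood is defined on $\Gamma^\circ$ by

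$$
L(\gamma)=\sum_{z_{1..T}}p(z_{1..T}\mid\pi)\prod_{t=1}^T\phi_{z_t}(x_t),\qquad \phi_z=\mathcal N(\cdot\,;A\mu_z,P_z),\qquad P_z=AR_zA^\top+R .
$$

Gaussian mixture likelihoods have long been known to be unbounded [2]. Snoussi and Mohammad-Djafari [1] showed that the noise does not prevent this. They also showed that penalizing the single matrix $R$ is enough to restore boundedness. Their argument uses the estimate $L\le|R|^{-T/2}$, which an Inverse Wishart prior dominates. They leave aside the description of the singularity set in this model.

Their result suggests a question which, to our knowledge, has not been considered: **what is the true exponent of $|R|$, and hence how weak can a penalty on the noise be?** The difficulty is that all the classes share $R$. One small eigenvalue of $R$ may serve several collapsing classes at once, and the answer depends on how efficiently it can be shared.

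### Main Contributions

**Singularity points.** For nonzero observations that no $K$ hyperplanes cover, we give a necessary and sufficient condition for a parameter to be a singularity point (Proposition 1).

**Order of the degeneracy.** For any sample that no $K$ hyperplanes cover, the exponent is the value of an extremal problem on subspaces (Theorem 1). We solve this problem in closed form for almost every sample of size $T>Km$ (Theorem 2, the main result).

**Minimal penalization.** For these samples, $L\,|R|^{a/2}$ is bounded exactly when $\kappa^*\le a\le T$, and it has a maximizer when $\kappa^*<a<T$ (Theorem 3). In the EM algorithm, the penalty only replaces one divisor $T$ by $T-a$.

**Consistency.** For i.i.d. data from the model, the same threshold governs strong consistency, with an exponent that does not grow with $T$ (Theorem 4).

## II. Maximum Likelihood degeneracy

We use the following hypothesis on the data.

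**(H)** The points $x_1,\dots,x_T$ are not contained in a union of $K$ affine hyperplanes.

It holds for almost every sample when $T>Km$. It implies that, in every labeling, some class affinely spans $\mathbb R^m$.

### A. Singularity points

A point of $\Gamma$ is a *singularity point* if it is the limit of a sequence in $\Gamma^\circ$ along which $L\to\infty$.

**Proposition 1.** *Assume (H) and that no $x_t$ is zero. Then $\gamma$ is a singularity point if and only if there are a class $z$, an instant $t$ and a vector $w\ne0$ such that*

$$
|R_z|=0,\qquad P_zw=0,\qquad w^\top(x_t-A\mu_z)=0 .\tag{1}
$$

*Proof:* see Appendix B.

Thus one class, one observation and one direction account for every singularity point. The speed of divergence, however, involves all the classes together.

### B. Order of the degeneracy

For $I\subset\{1..T\}$, let $U_I$ be the space of vectors $w\in\mathbb R^m$ such that $w^\top x_t$ takes the same value for all $t\in I$. Define

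$$
G_d(x)=\max\ \sum_{z=1}^{K-1}\#I_z\cdot\dim(W\cap U_{I_z}),\qquad \kappa(x)=\max_{1\le d\le n}\frac{G_d(x)}d .\tag{2}
$$

The first maximum is over subspaces $W\subset\mathbb R^m$ of dimension $d$ and disjoint sets $I_1,\dots,I_{K-1}$. In words, the noise vanishes along $W$, the class $I_z$ collapses along $W\cap U_{I_z}$, and the last class takes the remaining observations. Under (H) we have $1\le\kappa(x)<T$, because the sets with $U_{I_z}\neq0$ cannot cover the sample.

**Theorem 1.** *Assume (H), and put $\mathcal L(u)=\sup\{L(\gamma):|R|=u\}$. Up to positive factors bounded above and below independently of $u$,*

$$
\mathcal L(u)\asymp u^{-\kappa(x)/2}\quad(0<u\le1),\qquad\qquad \mathcal L(u)\asymp u^{-T/2}\quad(u\ge1).
$$

*Proof:* see Appendix C.

**Remark 1.** The upper bound is a Gaussian inequality of Brascamp–Lieb type. Its reduction to subspaces follows Bennett, Carbery, Christ and Tao [3]. Here only the subspaces of dimension at most $n$ matter. Subspace criteria for bounded likelihoods are also known in Gaussian group models and matrix normal models [4], [5].

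### C. Value of the exponent

For $d\ge1$, let $\chi_d=1$ if $d$ is odd and $(d+1)/2$ does not divide $m+1$. Let $\chi_d=0$ otherwise.

**Theorem 2.** *Let $T>Km$. For every sample outside a proper algebraic subset of $(\mathbb R^m)^T$, hypothesis (H) holds and $\kappa(x)$ equals*

$$
\boxed{\ \kappa^*=\max\left\{\,m+K-2,\quad m-n+\frac{(K-1)\left\lfloor (n+1)^2/4\right\rfloor-\chi_n}{n}\right\}.\ }\tag{3}
$$

*If $K\le5$, the first term attains the maximum.*

*Proof:* see Appendix D.

**Remark 2.** The two terms describe different degeneracies. In the first, the noise loses one dimension: one class lies on a hyperplane through $m$ observations, and $K-2$ classes each sit on one observation. In the second, the noise loses $n$ dimensions, and each of $K-1$ classes collapses along about half of them. For even $n$, the second term is the larger exactly when $(K-5)(n-2)>4$. For $n=m$ and large $m$ and $K$, we get $\kappa^*\sim Km/4$.

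**Remark 3.** The divisibility condition does affect the value. With three sources and eight classes, $\kappa^*=m+6$ for even $m$, and $\kappa^*=m+6+\frac13$ for odd $m$. For $m=5$, the extra third has a classical origin. Three general lines of $\mathbb P^4$ have a common transversal, so a single projection from $\mathbb R^5$ onto $\mathbb R^3$ flattens three given triangles into segments.

## III. Penalized solution

Degeneracy is usually removed either by constraints [6] or by penalties [1], [7]. In the scalar case, Tanaka [8] proved consistency with fixed powers, for example any power greater than $K$ of the ratio of the extreme standard deviations. In the multivariate case, Chen and Tan [9] penalize each $\log|P_z|$ near the boundary with a coefficient of at least $4(\log T)^2$; see [10] for a correction of their proof. These conditions are sufficient ones. Moreover, penalties of Inverse Wishart type contain a scale matrix, which must be transformed with the data if the estimator is to be equivariant [11].

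We look instead for a penalty on $R$ that involves neither the data nor a scale. A change of sensor coordinates $x\mapsto Bx$ sends $R$ to $BRB^\top$. Call a continuous positive penalty $p(R)$ *equivariant* if $p(BRB^\top)/p(R)$ depends only on the invertible matrix $B$. This ratio is then a continuous positive character of $GL_m(\mathbb R)$, hence equals $|\det B|^a$ for some real $a$. Up to a constant, the equivariant penalized likelihoods are therefore

$$
F_a(\gamma)=L(\gamma)\,|R|^{a/2}.
$$

**Remark 4.** Take $(z_t,s_t)_t$ as the missing data and let $a<T$. In the EM algorithm, the penalty changes only the re-estimation of $R$, which becomes

$$
R^{\rm new}=\frac1{T-a}\sum_{t=1}^T\mathbb E\big[(x_t-A^{\rm new}s_t)(x_t-A^{\rm new}s_t)^\top\,\big|\,x_{1..T},\gamma^{\rm old}\big].
$$

So $a$ acts as a correction for degrees of freedom.

**Remark 5.** Let $n=m$ and $a>0$. For given $P_1,\dots,P_K$, the matrix $R$ is subject only to $R\preceq P_z$ for all $z$. Maximizing over $R$ gives a penalty for the ordinary Gaussian mixture. Up to a constant, it is the $a$-th power of the volume of the largest centered ellipsoid contained in all the ellipsoids $\{y:y^\top P_z^{-1}y\le1\}$. The resulting estimator is affine equivariant. For $m=1$, the penalty is the $a$-th power of the smallest standard deviation, and $\kappa^*=K-1$.

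### A. Existence of the solution

**Theorem 3.** *Assume (H). The function $F_a$ is bounded on $\Gamma^\circ$ if and only if $\kappa(x)\le a\le T$. If $\kappa(x)<a<T$, then $F_a$ tends to $0$, uniformly in the other parameters, when an eigenvalue of $R$ tends to $0$ or to $\infty$. In that case $F_a$ attains its maximum on $\Gamma^\circ$.*

*Proof:* see Appendix E.

### B. Consistency of the solution

Let the labels now be i.i.d., with $\pi$ in the closed simplex, and put $f_\gamma=\sum_z\pi_z\phi_z$. The matrices $A$ and $R$ are not identifiable. The object to be estimated is the mixing measure

$$
\nu(\gamma)=\sum_z\pi_z\,\delta_{(A\mu_z,\,P_z)} .
$$

**Theorem 4.** *Let $x_1,x_2,\dots$ be i.i.d. with density $f_{\gamma^0}$, where $\gamma^0\in\Gamma^\circ$, and fix $a\in\mathbb R$. The following hold almost surely.*

1. *If $a<\kappa^*$, then $\sup F_a=\infty$ for every $T>Km$.*
2. *If $a\ge\kappa^*$, every sequence $\gamma_T\in\Gamma^\circ$ with $F_a(\gamma_T)\ge F_a(\gamma^0)$ for all large $T$ satisfies $\nu(\gamma_T)\to\nu(\gamma^0)$ weakly.*
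3. *If $a>\kappa^*$, or if $a=\kappa^*$ and $\nu(\gamma^0)$ has $K$ atoms, then $F_a$ has a maximizer for all large $T$.*

*Proof:* see Appendix F.

In particular, when the true mixture has $K$ distinct components, the weakest equivariant noise penalty that bounds the likelihood already gives a strongly consistent estimator.

## IV. Conclusion

For generic samples of size $T>Km$, the exponent $T$ in the bound of [1] can be replaced by the number $\kappa^*$ of (3), and by nothing smaller. This number does not depend on the sample size. It is the exact threshold for boundedness under an equivariant noise penalty and, for i.i.d. data from a mixture of $K$ distinct components, for existence and consistency of the estimator.

The formula relies on $R$ and the $R_z$ being unrestricted, so it does not cover diagonal source covariances. Consistency is proved here for i.i.d. labels only.

## V. Appendix: Proofs

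### A. A preliminary inequality

For nonempty $I$, let $\bar x_I$ be the mean of the $x_t$, $t\in I$, and put

$$
S_I=\frac1{2\,\#I}\sum_{t\in I}(x_t-\bar x_I)(x_t-\bar x_I)^\top .
$$

Put $S_\emptyset=0$. Then $\ker S_I=U_I$. Let $\phi$ be a Gaussian density with covariance $P$, and let $k=\#I\ge1$. Since $|\mathrm{Id}+P^{-1}S_I|\le\exp\operatorname{Tr}(P^{-1}S_I)$, we have

$$
\prod_{t\in I}\phi(x_t)^2\le|P|^{-k}e^{-2k\operatorname{Tr}(P^{-1}S_I)}\le|P+S_I|^{-k}\,e^{-\operatorname{Tr}(P^{-1}S_I)} .\tag{4}
$$

For disjoint classes $I_z$, we write $k_z=\#I_z$, $S_z=S_{I_z}$ and $U_z=U_{I_z}$. Under (H), every labeling has a class with $S_z$ regular. The letters $c$ and $C$ denote positive constants.

### B. Proof of Proposition 1

*Sufficiency.* The set of singularity points is closed. It is therefore enough to approximate a point satisfying (1) by singularity points. Note that $P_zw=0$ means $Rw=0$ and $R_zA^\top w=0$.

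We first reduce to the case $A^\top w\neq0$. If $A^\top w=0$, then $w^\top x_t=0$. Take a unit vector $v\in\ker R_z$ and a small $\delta>0$, and set

$$
w'=w+\delta\,(v^\top\mu_z)\frac{x_t}{\|x_t\|^2},\qquad A'=A+\frac{w'(\delta v-A^\top w')^\top}{\|w'\|^2},\qquad R'=\Pi R\Pi ,
$$

where $\Pi$ is the orthogonal projector onto $w'^\perp$. Then $A'^\top w'=\delta v\ne0$, condition (1) holds with $w'$, and $(A',R')\to(A,R)$ as $\delta\to0$.

Now let $A^\top w\ne0$ and $\|w\|=1$, and choose a class $l\ne z$. Add $\delta(\mathrm{Id}-ww^\top)$ to $R$, add $\delta\,\mathrm{Id}$ to $R_l$, and perturb $\pi$ so that every labeling has positive probability. At the new point, $\ker P_z=\ker R=\mathbb Rw$ and $P_l$ is regular. Finally add $\sigma^2ww^\top$ to $R$ and let $\sigma\to0$. The labeling that puts $t$ in class $z$ and all other instants in class $l$ contributes at least $c/\sigma$ to $L$. So the new point is a singularity point.

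*Necessity.* Suppose that (1) fails at $\gamma^*$. Fix a labeling and a class $l$ with $S_l$ regular. We work near $\gamma^*$ and put $\lambda=\lambda_{\min}(P_l)$. By (4), class $l$ contributes at most $Ce^{-c/\lambda}$. Consider an instant $t$ in another class $z$.

If $R_z^*$ is regular, then $R_z\succeq cR_l$ near $\gamma^*$, with $c\le1$. Hence $P_z\succeq cP_l$ and $\phi_z(x_t)\le C\lambda^{-m/2}$.

If $R_z^*$ is singular, the form $w\mapsto w^\top(x_t-A^*\mu_z^*)$ is injective on $\ker P_z^*$, so this kernel has dimension at most one. If the dimension is zero, $\phi_z(x_t)$ is locally bounded. If it is one, $P_z$ has a single small eigenvalue $\rho$, whose unit eigenvector $e$ satisfies $|e^\top(x_t-A\mu_z)|\ge c$. Then $\phi_z(x_t)\le C\rho^{-1/2}e^{-c^2/(2\rho)}\le C'$.

Each labeling thus contributes at most $C(1+\lambda^{-m/2})^Te^{-c/\lambda}$, which is bounded. ∎

### C. Proof of Theorem 1

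Write $\kappa=\kappa(x)$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $R$, and let $\lambda_{m+1}=\infty$. Put

$$
\underline\lambda_i=\min(1,\lambda_i),\qquad \overline\lambda_i=\max(1,\lambda_i),\qquad \omega(R)=\prod_{i=1}^m\underline\lambda_i^{\,\kappa}\,\overline\lambda_i^{\,T}.
$$

Then $|R|^a\le\omega(R)$ whenever $\kappa\le a\le T$.

Fix a labeling, and let $l$ be its first class with $S_l$ regular. Since $P_l-R$ has rank at most $n$, Weyl's inequality gives $\lambda_{\min}(P_l)\le\lambda_{n+1}$. We combine (4), the relation $P_z\succeq R$, and the bound $e^{-1/y}\le j!\min(1,y)^j$. This gives

$$
\prod_t\phi_{z_t}(x_t)^2\le\Phi(x,R):=(mT)!\,\min\Big\{1,\frac{\lambda_{n+1}}{\lambda_{\min}(S_l)}\Big\}^{mT}\prod_z|R+S_z|^{-k_z}.\tag{5}
$$

**Lemma 1.** *Under (H), $\sup_{R\succ0}\Phi(x,R)\,\omega(R)<\infty$ for every labeling.*

*Proof.* Suppose that $\Phi\,\omega\to\infty$ along some sequence. After extraction, an orthonormal eigenbasis $(e_i)$ of $R$, ordered as the $\lambda_i$, converges to a basis $(e_i^*)$. Let $W_i=\operatorname{span}(e_1^*,\dots,e_i^*)$ and $W_0=0$. Put

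$$
D_z=\{i:\dim(U_z\cap W_i)>\dim(U_z\cap W_{i-1})\}.
$$

Expanding the determinant in the basis $(e_i)$ gives a sum of nonnegative terms:

$$
|R+S_z|=\sum_{D\subset\{1..m\}}\Big(\prod_{i\in D}\lambda_i\Big)\det\big(e_i^\top S_ze_j\big)_{i,j\notin D}.
$$

In the basis $(e_i^*)$, the last nonzero coordinate of a nonzero vector of $U_z$ has its index in $D_z$. So for $D\supset D_z$, the span of $\{e_i^*:i\notin D\}$ meets $U_z$ trivially, and the corresponding minor has a positive limit. Keeping only the term $D=D_z\cup\{i:\lambda_i>1\}$, we get, far enough along the sequence,

$$
|R+S_z|\ge c\prod_{i=1}^m\overline\lambda_i\prod_{i\in D_z}\underline\lambda_i .
$$

With $\beta_i=\sum_{z:\,i\in D_z}k_z\le T$, it follows that

$$
\Phi\,\omega\le C\,\underline\lambda_{n+1}^{\,mT}\prod_{i=1}^m\underline\lambda_i^{\,\kappa-\beta_i}\le C\prod_{i=1}^n\underline\lambda_i^{\,\kappa-\beta_i}.
$$

Since $U_l=0$, for every $d\le n$ we have

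$$
\sum_{i\le d}\beta_i=\sum_{z\ne l}k_z\dim(U_z\cap W_d)\le G_d(x)\le\kappa d .
$$

The numbers $y_i=-\log\underline\lambda_i$ are nonnegative and nonincreasing. Summation by parts therefore gives $\sum_{i\le n}(\beta_i-\kappa)y_i\le0$. Thus $\Phi\,\omega\le C$, a contradiction. ∎

The likelihood is an average over labelings, so

$$
L(\gamma)^2\le C/\omega(R).\tag{6}
$$

This proves both upper bounds.

For the lower bounds, fix $\pi$ giving positive probability to every labeling. For $u\ge1$, take $A=0$ and $R=u^{1/m}\mathrm{Id}$.

For $u\le1$, take $d$, $W$ and $I_1,\dots,I_{K-1}$ attaining $\kappa$ in (2). Write $\Pi_V$ for the orthogonal projector onto a subspace $V$. As $d\le n$, we may choose $A$ with range $W$. With $\sigma^{2d}=u$, we may then choose the other parameters so that

$$
R=\sigma^2\Pi_W+\Pi_{W^\perp},\qquad AR_zA^\top=\Pi_W-\Pi_{W\cap U_z}\ \ (z<K),\qquad AR_KA^\top=\Pi_W .
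$$

Take $A\mu_z=\Pi_W\bar x_{I_z}$ for the nonempty $I_z$, and take the other means equal to zero.

For $z<K$, the matrix $P_z$ has the eigenvalue $\sigma^2$ on $W\cap U_z$, and $x_t-A\mu_z$ is orthogonal to this space for $t\in I_z$. All other eigenvalues of the $P_z$ lie in $[1,2]$. Assigning the remaining instants to class $K$ gives $L\ge c\,\sigma^{-\kappa d}=c\,u^{-\kappa/2}$. ∎

### D. Proof of Theorem 2

Put $J=K-1$ and

$$
g_d=d(m-d)+J\lfloor(d+1)^2/4\rfloor-\chi_d .
$$

We show that generically $G_d\le g_d$, with equality when $d=1$ or $J\ge4$. We then compare the ratios $g_d/d$.

The dimension counts in Steps 1 and 3 are of the kind used for general representations of quivers [12]. Step 3 belongs to the four subspace problem of Gelfand and Ponomarev [13]. No result of either theory is needed.

**Step 1: upper bound.**

**Lemma 2.** *Outside a proper algebraic set of samples, the points are in general position and the following holds. For any disjoint nonempty sets $I_z$ and any subspace $W$ of dimension $d$, the numbers $d_z=\dim(W\cap U_z)$ satisfy*

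$$
\sum_zk_zd_z\le d(m-d)+\sum_zd_z(d+1-d_z).\tag{7}
$$

*Proof.* Fix the sets $I_z$ and the integers $d$, $d_z$. The configurations of subspaces $V_z\subset W$ with dimensions $d_z$ and $d$ form an algebraic manifold of dimension $d(m-d)+\sum_zd_z(d-d_z)$. For a given configuration, the conditions $V_z\subset U_z$ are $\sum_zd_z(k_z-1)$ independent linear equations on the sample.

If (7) fails, the samples admitting such a configuration therefore form a semialgebraic set of dimension less than $mT$. Such a set lies in a proper algebraic set [14, §2.8]. There are finitely many choices of $I_z$, $d$ and $d_z$. General position fails only on a proper algebraic set. ∎

From now on the sample is as in Lemma 2. General position and $T>Km$ give (H).

Each term $d_z(d+1-d_z)$ is at most $\lfloor(d+1)^2/4\rfloor$, so $G_d\le g_d+\chi_d$. Suppose that $d=2h-1$ and that equality holds. Then all $J$ classes are nonempty and every $d_z$ equals $h$. So $h$ divides $d(m-d)$, which means that $h$ divides $m+1$, and $\chi_d=0$. In all cases, $G_d\le g_d$.

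**Step 2: direct constructions.** For nonempty $I$ and any subspace $W$,

$$
\dim(W\cap U_I)\ge\dim W+1-\#I.\tag{8}
$$

All the classes used below have at most $m$ points, so they can be chosen disjoint.

*Case $d=1$.* Take $k_1=m$, $W=U_1$, and singletons for the other classes. The sum in (2) is $m+J-1=g_1$.

*Case $d=2h$, $J\ge2$.* Take $k_1=k_2=m+1-h$, so that $\dim U_1=\dim U_2=h$. Take $W\supset U_1+U_2$, and $k_z=h+1$ for the other classes. By (8), the sum is at least

$$
2h(m+1-h)+(J-2)h(h+1)=g_d .
$$

*Case $d=2h-1$, $h\nmid m+1$, $J\ge2$.* Here $h\ge2$. Take $k_1=m+1-h$ and $k_2=m+2-h$, so that $\dim U_1+\dim U_2=d$. Take $W\supset U_1+U_2$, and $k_z=h$ for the other classes. The sum is at least

$$
h(m+1-h)+(h-1)(m+2-h)+(J-2)h^2=d(m-d)+Jh^2-1=g_d .
$$

**Step 3: the divisible case.** Let $d=2h-1\ge3$, $m+1=hq$ and $J\ge4$. Since $d\le m$, we have $q\ge2$. If $q=2$, then $d=m$, and the choice $W=\mathbb R^m$, $k_z=h$ gives $g_d$. So let $q\ge3$, and put

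$$
\tau=2m+4-q=dq+2 .
$$

Then

$$
h\tau=dm+4h-1=d(m+2)+1=d(m-d)+4h^2.\tag{9}
$$

Choose four disjoint classes whose sizes $k_1,\dots,k_4$ have sum $\tau$ and differ by at most one. Write $k_z=\tau/4+\delta_z$, so that $\sum\delta_z=0$ and $|\delta_z|\le3/4$. In particular $1\le k_z\le m$. We seek a subspace $W$ of dimension $d$ that meets $U_1,\dots,U_4$ in dimension $h$. It will be the image of an auxiliary configuration in $\mathbb R^d$.

**Lemma 3.** *There are subspaces $B_1,\dots,B_4\subset\mathbb R^d$ of dimension $h$ such that every subspace $V\subset\mathbb R^d$ satisfies*

$$
\sum_{z=1}^4k_z\dim(V\cap B_z)\le\frac{h\tau}d\dim V .
$$

*Proof.* Apply Lemma 2 in $\mathbb R^d$ to an auxiliary sample made of four groups of $h$ points. Let $B_z$ be the associated spaces $U$, which have dimension $d+1-h=h$. Put $e=\dim V$ and $b_z=\dim(V\cap B_z)=e/2+y_z$, and let $Y=\sum y_z$.

Inequality (7) reads $\sum_zb_z(b_z+h-1-e)\le e(d-e)$. After expansion it becomes $\sum_zy_z^2+(h-1)Y\le e$, that is,

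$$
2e-dY\ge\sum_zy_z(2y_z-1).
$$

All the $y_z$ lie in $\eta+\mathbb Z$, where $\eta=0$ if $e$ is even and $\eta=1/2$ if $e$ is odd. On this set, $y(2y-1)=2|y|\,|y-\tfrac12|\ge|y-\eta|$. Also $\tau/(4d)>q/4\ge3/4$. Using $h=(d+1)/2$ and $\sum\delta_z=0$, we obtain

$$
\frac{h\tau}de-\sum_zk_zb_z=\frac\tau{4d}(2e-dY)-\sum_z\delta_z(y_z-\eta)\ \ge\ \sum_z\Big(\frac34-|\delta_z|\Big)|y_z-\eta|\ \ge0 .\qquad∎
$$

Consider the linear maps $\varphi:\mathbb R^d\to\mathbb R^m$ with $\varphi(B_z)\subset U_z$ for $z=1..4$. There are $dm$ unknowns. By (9), the number of linear equations is $\sum_zh(k_z-1)=dm-1$. So there is a nonzero solution $\varphi$.

Let $W$ be its image, $r=\dim W\ge1$, and $d_z=\dim(W\cap U_z)$. Lemma 3 with $V=\ker\varphi$, together with (9), gives

$$
\sum_{z=1}^4k_zd_z\ge\sum_{z=1}^4k_z\big(h-\dim(V\cap B_z)\big)\ge\frac{h\tau}d\,r>r(m+2).
$$

On the other hand, (7) bounds the same integer by $r(m-r)+4\lfloor(r+1)^2/4\rfloor$. This bound is $r(m+2)$ for even $r$, and $r(m+2)+1$ for odd $r$. Hence $r$ is odd and the bound is attained, which forces $d_z=h':=(r+1)/2$ for $z=1..4$.

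It follows that $h'\tau=r(m+2)+1$, that is, $\tau=2m+4-(m+1)/h'$. Comparing with the definition of $\tau$, we find $h'=h$ and $r=d$.

The four classes thus contribute $h\tau=d(m-d)+4h^2$. By (8), each of the $J-4$ remaining classes, taken with $h$ points, contributes at least $h^2$. The total is at least $g_d$.

**Step 4: comparison of the dimensions.** Put $\alpha=J/4-1$. Then $g_d/d=m+J/2+\theta(d)$, where

$$
\theta(d)=\alpha d\quad(d\text{ even}),\qquad \theta(d)=\alpha d+\frac{\alpha+1-\chi_d}d\quad(d\text{ odd}).
$$

In particular $\theta(1)=2\alpha+1$, and $\theta(d)\le\alpha d+(\alpha+1)/d$ for all $d$.

If $J\le4$, then $-1<\alpha\le0$, so $\theta(d)\le\theta(1)$ for all $d$. Hence $\kappa(x)=g_1$, and $g_n/n\le g_1$.

If $J\ge5$, then $\alpha>0$ and $G_d=g_d$ for all $d$. Suppose that $1<d<n$ and $\theta(d)>\theta(1)$. Then $\alpha(d-1)>(\alpha+1)(d-1)/d$, so $(\alpha+1)/d<\alpha$. Therefore

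$$
\theta(d)<\alpha(d+1)\le\alpha n\le\theta(n).
$$

So the maximum is attained at $d=1$ or at $d=n$. In both cases $\kappa(x)=\max(g_1,g_n/n)$, which is (3). ∎

### E. Proof of Theorem 3

The boundedness criterion follows from Theorem 1. By (6),

$$
F_a(\gamma)^2\le C\prod_i\underline\lambda_i^{\,a-\kappa}\,\overline\lambda_i^{\,a-T}.
$$

For $\kappa<a<T$, this proves the stated decay. It also shows that, along a maximizing sequence, $R$ stays in a compact set of regular matrices.

Write $A=\tilde AB$, where $\tilde A$ has $n$ orthonormal columns, and absorb $B$ into the $\mu_z$ and $R_z$. We may thus assume that $A$ has orthonormal columns. After extraction, $(\pi,A,R)$ converges, and for each class one of the following holds:

1. $(\mu_z,R_z)$ converges;
2. $\|R_z\|\to\infty$;
3. $R_z$ is bounded and $\|\mu_z\|\to\infty$.

In the last two cases, $\phi_z(x_t)\to0$ for every $t$, so the labelings that use class $z$ contribute nothing in the limit. Give these classes the parameters $(0,0)$, and give all other parameters their limits. At the resulting point of $\Gamma^\circ$, the value of $F_a$ is at least the supremum. ∎

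### F. Proof of Theorem 4

Almost surely, Theorem 2 applies for every $T>Km$. Statement 1, and statement 3 for $a>\kappa^*$, then follow from Theorem 3.

Let $a\ge\kappa^*$, and let $\mathbb E$ denote expectation under $f_0=f_{\gamma^0}$. We use the Carbery–Wright inequality [15]: if $Q$ is a nonzero polynomial of degree at most $k$, with $k\ge1$, and $Y$ is a regular Gaussian vector, then $\Pr(|Q(Y)|\le s)\le Cs^{1/k}$ for all $s>0$. It implies that $\log|Q(x_1,\dots,x_N)|$ has moments of all orders.

As in Kiefer and Wolfowitz [16], we control the likelihood through groups of observations.

**Step 1: the penalty controls any group of fixed size.** Fix an integer $N>\max(Km,a)$. For a generic sample $y$ of size $N$, let $M(y)$ be the maximum over labelings of $\sup_R\Phi(y,R)\,\omega(R)$. It is finite by Lemma 1. By (5),

$$
|R|^a\prod_{j=1}^Nf_\gamma(y_j)^2\le M(y)\qquad\text{for all }\gamma\in\Gamma^\circ.
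$$

The exponent $\kappa^*$ is rational, so $\Phi\,\omega$ is a semialgebraic function of $(y,R)$. By the Tarski–Seidenberg theorem, $M$ is semialgebraic. Its graph has dimension $mN$, so it lies in the zero set of a polynomial $\sum_{j\le p}Q_j(y)v^j$ with $Q_p\not\equiv0$ [14, §§2.2, 2.8].

Cauchy's bound on roots gives $M\le1+\sum_j|Q_j/Q_p|$ almost everywhere. Hence $\log^+M(x_1,\dots,x_N)$ has moments of all orders. A union bound and the Borel–Cantelli lemma now show that, almost surely for large $T$,

$$
\log M\big((x_t)_{t\in I}\big)\le\sqrt T\qquad\text{for all }I\subset\{1..T\}\text{ with }\#I=N.\tag{10}
$$

**Step 2: the other observations need no penalty.** Let $\phi$ be any Gaussian density, and let $v_1\ge\dots\ge v_T$ be its values on the sample. For $\#I=m+1$, inequality (4) gives $\min_{t\in I}\phi(x_t)\le|S_I|^{-1/2}$.

The determinant $|S_I|$ is a nonzero polynomial in the observations. So $H_I=(\log^+|S_I|^{-1/2})^{4(m+1)}$ is integrable. By the strong law for U-statistics, almost surely $\sum_IH_I\le CT^{m+1}$ for all $T$. The constant is random but does not depend on $\phi$.

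For $j>m$, sum over the subsets of the $j$ instants with the largest values. This gives

$$
\binom j{m+1}(\log^+v_j)^{4(m+1)}\le CT^{m+1}.
$$

Hence $(\log^+v_j)^2\le C'(T/j)^{1/2}$, and

$$
\sum_{j>m}(\log^+v_j)^2\le2C'T.\tag{11}
$$

**Step 3: a uniform bound.** For an integer $b\ge1$, put $\psi_b(v)=\max(-b,\min(b,\log v))$. Then $\log v\le\psi_b(v)+(\log^+v)^2/b$.

Given $\gamma$, choose a set $I$ of $N$ instants that contains, for each $z$, the instants of the $m$ largest values of $\phi_z$. Apply (10) on $I$. Outside $I$, apply (11) and $f_\gamma\le\max_z\phi_z$. Almost surely, for large $T$ and for all $\gamma$ and $b$,

$$
\frac1T\log F_a(\gamma)\le\frac1T\sum_{t=1}^T\psi_b\big(f_\gamma(x_t)\big)+\frac Cb+\frac{Nb}T+\frac1{\sqrt T}.
$$

The functions $\min(\pi_z\phi_z,e^b)$ are zero or a fixed monotone transform of polynomials of degree two. They therefore form a bounded VC-subgraph class. The function $\psi_b(f_\gamma)$ is a Lipschitz transform of a sum of $K$ of them. So the class $\{\psi_b(f_\gamma)\}$ has polynomial uniform covering numbers and satisfies the uniform strong law of large numbers [17, §§2.4, 2.6].

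Since $T^{-1}\log F_a(\gamma^0)\to\mathbb E\log f_0$, every sequence as in statement 2 satisfies

$$
\liminf_T\ \mathbb E\,\psi_b(f_{\gamma_T})\ge\mathbb E\log f_0-C/b\qquad\text{for all }b.\tag{12}
$$

The exceptional null set does not depend on the sequence.

**Step 4: identification of the limit.** From any subsequence, extract one along which $\pi$ converges and each class falls into one of four cases:

1. $(A\mu_z,P_z)$ converges to a regular limit;
2. $\lambda_{\min}(P_z)\to0$;
3. $\lambda_{\min}(P_z)$ is bounded below and $\lambda_{\max}(P_z)\to\infty$;
4. $P_z$ has a regular limit and $\|A\mu_z\|\to\infty$.

In cases 3 and 4, $\phi_z\to0$ pointwise. In case 2, for each $s>0$ the set $\{\phi_z>s\}$ lies in a slab whose width tends to zero. Its $f_0$-probability tends to zero, because the one-dimensional marginals of $f_0$ have uniformly bounded densities.

Thus $f_{\gamma_T}$ converges in $f_0$-probability to the sum $g$ of the weighted limits of the classes in case 1. The function $g$ is bounded and $\int g\le1$. Bounded convergence in (12), followed by monotone convergence as $b\to\infty$, gives $\mathbb E\log g\ge\mathbb E\log f_0$. By Gibbs' inequality, $g=f_0$.

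The classes in cases 2–4 therefore have limiting weight zero. Finite multivariate Gaussian mixtures are identifiable [18], so $\nu(\gamma_T)\to\nu(\gamma^0)$ along the extracted subsequence. This proves statement 2.

**Step 5: existence at the threshold.** Suppose that $\nu(\gamma^0)$ has $K$ atoms. In Step 4, all the classes must then fall into case 1 and converge to these atoms.

Fix a compact neighborhood of the atoms in which all covariances are regular. For large $T$, every $\gamma$ with $F_a(\gamma)\ge F_a(\gamma^0)$ has all its pairs $(A\mu_z,P_z)$ in this neighborhood. Otherwise we could form a sequence contradicting the previous paragraph.

For such a fixed $T$, the likelihood $L$ is bounded on the set $\{F_a\ge F_a(\gamma^0)\}$. Since $a>0$, the determinant $|R|$ is bounded below there. Also $R\preceq P_1$ is bounded above. So $R$ stays in a compact set of regular matrices, and the extraction argument of Appendix E yields a maximizer. ∎
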